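# ROBUST SKELETON PATHS FOR THE QUOTIENT SPACE OF RELU NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Up to positive scaling, a ReLU network with $m$ weights and $H$ hidden nodes is determined by the values of $m-H$ skeleton paths and $H$ signs, provided that no weight vanishes. A single zero weight can destroy this characterization. In this paper, we extend it to networks with up to $k$ *faults*, i.e., zero weights or dead nodes at unknown positions. For fully connected networks of fixed depth, we determine the least number of paths that have to be recorded, up to a constant factor, for all widths and all $k$. When $k$ is small compared with the widths, we also determine the leading constant: the optimum is $(1+o(1))\max\{m-H,(k+1)M\}$, where $M$ is the size of the largest weight matrix. In particular, an $L$-layer network with large equal widths can be protected against any $L-1$ faults with asymptotically no additional paths.

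## 1 INTRODUCTION

Networks with ReLU activations are a standard model in deep learning, and their weights are redundant. Multiplying the weights that enter a hidden node by $c>0$, and dividing those that leave it by $c$, does not change the output (Neyshabur et al. (2015)). The paper on Quotient SGD (Anonymous; see also Meng et al. (2019)) describes the resulting quotient space. Its Theorems 3.4 and 3.6 state that $m-H$ path values and $H$ signs decide whether two networks are positively scale equivalent.

The other path values are obtained from the skeleton values by multiplication and division, so this description needs nonzero weights. Consider one hidden node with incoming weights $w_1,w_2$, outgoing weights $w_3,w_4$, and skeleton values $w_1w_3,w_1w_4,w_2w_3$. The weights $(0,1,1,1)$ and $(0,1,1,2)$ have the same skeleton values and the same signs, but they compute different functions. Pruning and dropout both produce such zeros. We therefore ask how many paths, fixed in advance, are needed when up to $k$ weights or nodes may fail.

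First, we reduce the question to a spanning property of paths in complete subnetworks. Second, we find the order of the optimum for every $k$. When all widths equal $n$ and $k=j(n-1)+r$ with $0\le r<n-1$, it is $(r+1)n^{j+2}$, until all $n^{L+1}$ paths are needed. Third, we give an asymptotically optimal construction for $k=o(n)$. Repeating the skeleton $k+1$ times would multiply its size by $k+1$. For equal widths, our construction multiplies it only by $(1+o(1))\max\{1,(k+1)/L\}$. The proofs are in the Appendix.

## 2 BACKGROUNDS

### 2.1 ReLU Neural Networks

We consider fully connected networks without biases. The node layers are $0,\dots,L$, where $L\ge2$, and layer $l$ is identified with $[h_l]=\{1,\dots,h_l\}$. Let $E_l$ be the set of edges from layer $l-1$ to layer $l$. We write

$$m_l=h_{l-1}h_l,\quad m=\sum_{l=1}^L m_l,\quad M=\max_l m_l,\quad H=\sum_{l=1}^{L-1}h_l,\quad n=\min_{0\le l\le L}h_l .$$

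A path $p=(p_0,\dots,p_L)$ has value $v_p(w)=\prod_{e\in p}w_e$. We identify it with its incidence vector in $\mathbb Z^m$. These vectors have rank $m-H$ (Anonymous, Theorem 3.4; Meng et al. (2019)).

We write $w\sim w'$ if there are numbers $c_v>0$, equal to $1$ at input and output nodes, such that $w'_{(u,v)}=w_{(u,v)}c_v/c_u$ for every edge.

### 2.2 Related Works

The closest results concern the two ends of our range. Skeleton paths treat $k=0$, and Zhu et al. (2020) study their construction further. Stock & Gribonval (2021) allow zero weights as long as every hidden node lies on a nonzero path, but they record all paths. Dufresne & Jeffries (2016) and Domokos (2022) study monomials that separate on a whole torus representation, with no bound on the number of zeros.

If the invariants need not be path values, $O(m)$ numbers suffice. One can use random combinations of invariants (Dym & Gortler (2022)) or balanced weights (Leroy et al. (2026)). Our bounds concern individual paths, which are the variables of Quotient SGD. Choosing paths that remain informative after link failures is also studied in network tomography (Tati et al. (2014)). We know of no earlier determination of the optimal number for layered networks.

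We borrow several techniques. Section 4.1 uses hitting sets for boxes (cf. Linial et al. (1997)) and random expanders (Pinsker (1973)). Section 4.2 adapts the seeded peeling decoder of spatially coupled codes (Kudekar et al. (2011)), disjoint recovery sets (Rawat et al. (2016)), and the configuration model (Bollobás (1980)).

## 3 QUOTIENT SPACE OF RELU NETWORKS WITH FAULTS

### 3.1 Definition of Robust Skeletons

**Definition 3.1** *A weight vector $w$ has at most $k$ faults if there is a set $F$ of at most $k$ nodes and edges such that $v_p(w)=0$ exactly when $p$ meets $F$. A set $S$ of paths is a $k$-robust skeleton if any two such weight vectors that have the same path values on $S$ have the same values on all paths. The least size of such a set is denoted by $N_k$.*

Faulty nodes may lie in any layer. In particular, every $w$ with at most $k$ zero entries has at most $k$ faults.

An edge or node is *live* if it lies on a path of nonzero value. Let $w^\circ$ be obtained from $w$ by setting the weights of all other edges to zero, which does not change the function. For each live hidden node, call its first live incoming edge a *skeleton edge of $w$*. There are at most $H$ of them.

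**Theorem 3.2** *Let $S$ be a $k$-robust skeleton, and let $w,w'$ have at most $k$ faults each. Then $w^\circ\sim w'^\circ$ iff $v_q(w)=v_q(w')$ for all $q\in S$ and $\operatorname{sgn}w_e=\operatorname{sgn}w'_e$ for all skeleton edges $e$ of $w$.*

### 3.2 Algebraic Structure and Size of Robust Skeletons

A *box* is a product $A=\prod_iA_i$ of nonempty sets $A_i\subseteq[h_i]$, taken over some or all of the layers. Its *deficiency* is $\sum_i(h_i-|A_i|)$. A box over all layers is the set of paths of a complete subnetwork.

**Definition 3.3** *A set $S$ of paths is $k$-spanning if, for every box $A$ over all layers with deficiency at most $k$, each path in $A$ is an integer combination of paths in $S\cap A$.*

**Lemma 3.4** *Every $k$-spanning set is a $k$-robust skeleton.*

For $1\le l\le L$, let $B_{k,l}$ be the maximum of $\prod_{i\notin\{l-1,l\}}b_i$ over integers $b_i$ such that

$$1\le b_i\le h_i,\qquad \sum_i(b_i-1)\le k,\qquad b_i\in\{1,h_i\}\text{ for all but at most one }i. \tag{1}$$

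Put $W_k=\max_l m_lB_{k,l}$. If $k<n$, then $W_k=(k+1)M$. If all widths equal $n\ge2$, then

$$W_k=(r+1)n^{j+2}\quad\text{for }k=j(n-1)+r,\quad 0\le r<n-1,\quad 0\le j\le L-2, \tag{2}$$

and $W_k=n^{L+1}$ for $k\ge(L-1)(n-1)$. Our main result is the following.

**Theorem 3.5** *There is a constant $C_L$, depending only on the depth, such that the following hold for all widths.*

*(a) We have $N_0=m-H$, and for every $k\ge0$,*

$$\max\{m-H,\,W_k\}\le N_k\le C_LW_k.$$

*(b) If $1\le k<n$, then*

$$1\le\frac{N_k}{\max\{m-H,\ (k+1)M\}}\le1+\frac{C_L}{\log(n/k)}.$$

*If $k<n$, or if all widths are equal, the lower bounds hold even when only weight vectors with at most $k$ zero entries have to be distinguished.*

The case $k=0$ of Theorems 3.2 and 3.5 is the original characterization for fully connected networks. For large equal widths, part (b) shows a threshold at the depth. The first $L-1$ faults are asymptotically free, and each further fault costs about $n^2$ paths.

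## 4 CONSTRUCTION OF ROBUST SKELETONS

We use two procedures. The Slice Method gives the upper bound in Theorem 3.5(a), and the Two-Way Peeling Method gives the one in (b).

### 4.1 Slice Method

For each $l$, choose a set $X_l\subseteq\prod_{i\notin\{l-1,l\}}[h_i]$ that meets every box of deficiency at most $k$ over these layers. For each $x\in X_l$, record the *slice* of all $m_l$ paths that agree with $x$ outside layers $l-1$ and $l$.

**Lemma 4.1** *The union of these slices is $k$-spanning.*

**Lemma 4.2** *The sets $X_l$ can be chosen with $|X_l|=O_L(B_{k,l})$.*

### 4.2 Two-Way Peeling Method

A slice serves only one weight matrix. To obtain the sharp constant, a path must serve all of them. We give each edge a time, and arrange that it can be recovered both from earlier edges and from later edges.

Assume that $k\ge1$ and that $\rho=n/k$ is sufficiently large in terms of $L$. Set

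$$t=\Big\lfloor\frac{\log\rho}{4\log L}\Big\rfloor,\quad D=k+1+\Big\lfloor\frac{k+1}{t}\Big\rfloor,\quad q_l=\Big\lceil\frac{tm_l}{M}\Big\rceil,\quad Q=\max\Big\{\sum_{l=1}^Lq_l,\ Dt\Big\}.$$

Note that $1\le q_l\le t$ and $L^t\le\rho^{1/4}$. Put $q_0=q_{L+1}=1$.

**1. Color the edges.** In layer $l$, keep the first $h'_l$ nodes, where $h'_l$ is the largest multiple of $tq_lq_{l+1}$ not exceeding $h_l$. Thus $h'_l\ge h_l-t^3\ge n/2$. Let $m'_l=h'_{l-1}h'_l$.

Color a kept edge $(u,v)\in E_l$ by $u+v \bmod q_lt$, and identify the colors with pairs $(\text{label},\text{time})\in[q_l]\times\mathbb Z_t$. On either side of a kept node, all colors occur equally often, and each occurs at least $n/(2t^2)$ times. Edges of time $0$ or $1$ are called *seeds*.

**2. Define classes.** Choose disjoint cyclic intervals $I_l^+\subseteq\mathbb Z_Q$ of lengths $q_l$, $1\le l\le L$, and let $I_l^-=I_l^++t$. The intervals $I_l^-$ are also pairwise disjoint. Moreover $I_l^+\cap I_l^-=\emptyset$, because $q_l\le t\le Q/2$. Let $\chi_l$ equal $\pm1$ on $I_l^\pm$ and $0$ elsewhere.

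Since $Q\ge Dq_l$ and $D\ge2$, there is a map $\sigma_l:\mathbb Z_Q\to[q_l]$ that is bijective on each of $I_l^+$ and $I_l^-$ and takes every value at least $D$ times. A *class* is a pair $(\theta,i)\in\mathbb Z_Q\times\mathbb Z_t$. It *admits* the kept edges of $E_l$ with color $(\sigma_l(\theta),\,i+\chi_l(\theta))$.

**3. Form random paths.** For each class, put the amount $x_l=Mq_l/(tm'_l)\ge1$ on each admitted edge of $E_l$. This is a flow of value $M/t^2$, since inflow and outflow at a kept hidden node of layer $l$ both equal $M/(t^2h'_l)$. By the integrality theorem for flows with integer lower and upper bounds, it can be rounded to an integer flow with entries $\lfloor x_l\rfloor$ or $\lceil x_l\rceil$ and value at most $\lceil M/t^2\rceil$.

Give each admitted edge that many *copies* in this class. At each hidden node, pair the incoming and outgoing copies of each class by a uniformly random bijection, independently. The copies link up into paths, and we record all of them.

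**4. Form branches.** A kept edge $e\in E_l$ of color $(j,\tau)$ is admitted by one class for each $\theta\in\sigma_l^{-1}(j)$. Independently of the pairings, fix $D$ of its copies. Also fix a copy $e^+$ with $\theta\in I_l^+$ and a copy $e^-$ with $\theta\in I_l^-$. The other edges on the path through $e^+$ have time $\tau-1$ or $\tau-2$. Those on the path through $e^-$ have time $\tau+1$ or $\tau+2$.

The *branch* of a copy of $e$ starts with the path through that copy. For each other non-seed edge $f$ on this path, choose a sign $\varsigma$ such that $f^\varsigma$ is not in the class of the path, preferring $+$, and add the path through $f^\varsigma$. For each other non-seed edge $g$ on the added path, add the path through $g^\varsigma$ with the same sign, and continue recursively. Times move in one direction in steps of one or two, so the recursion reaches seeds within $t-2$ levels.

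Call $e$ *good* if, among the branches of its $D$ fixed copies, there are $k+1$ that pairwise share no node except the endpoints of $e$.

**5. Add the remaining paths.** For a path $s$, let $s[v]$ be the path obtained by substituting the node $v$ into $s$. Let $s[e]$ be obtained by substituting both endpoints of $e$. Let $E^*$ consist of the seeds, the edges that were not kept, and the kept edges that are not good. For each of the $k+1$ disjoint paths $s=(c,\dots,c)$, $c\in[k+1]$, record $s[v]$ for all hidden $v$ and $s[e]$ for all $e\in E^*$.

**Lemma 4.3** *For every outcome of the pairings, the recorded set is $k$-spanning.*

**Lemma 4.4** *Each kept edge is good with probability at least $1-1/t$.*

## 5 CONCLUSION

We extended the skeleton description of the quotient space to networks with zero weights and dead nodes. At fixed depth, the number of paths is optimal up to a constant for every number of faults, and asymptotically optimal for $k=o(n)$. We have not determined the leading constant for general $k$ of order $n$ or larger, or the best dependence on the depth. Convolutional networks and optimization over robust skeletons are left for future work.

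## REFERENCES

Anonymous. Optimization of ReLU neural networks using quotient stochastic gradient descent. Manuscript under double-blind review.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1980.

M. Domokos. Separating monomials for diagonalizable actions. arXiv:2202.07002, 2022.

E. Dufresne and J. Jeffries. Mapping toric varieties into low dimensional spaces. arXiv:1602.07585, 2016.

N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Transactions on Information Theory*, 2011.

P. Leroy, M. Nurisso, and F. Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.

N. Linial, M. Luby, M. Saks, and D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica*, 1997.

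Q. Meng et al. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. *ICLR*, 2019. arXiv:1802.03713.

B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

M. Pinsker. On the complexity of a concentrator. *7th International Teletraffic Congress*, 1973.

A. S. Rawat, D. Papailiopoulos, A. Dimakis, and S. Vishwanath. Locality and availability in distributed storage. *IEEE Transactions on Information Theory*, 2016.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370, 2021.

S. Tati, S. Silvestri, T. He, and T. La Porta. Robust network tomography in the presence of failures. *ICDCS*, 2014.

J. Zhu, Q. Meng, W. Chen, Y. Wang, and Z. Ma. Constructing basis path set by eliminating path dependency. arXiv:2007.00657, 2020.

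## APPENDIX

### A.1 Proof of Theorem 3.2

Positive scaling preserves path values and signs, which gives necessity.

Conversely, agreement on $S$ gives agreement on all paths, so $w$ and $w'$ have the same live edges. For a live node $v$, choose a live segment from an input to $v$, and let $c_v=\prod w'_e/w_e$ along it. Appending a fixed live segment from $v$ to an output shows that $c_v$ does not depend on this choice. Also $c_v=1$ at live inputs and outputs, and $w'_{(u,v)}=w_{(u,v)}c_v/c_u$ on live edges.

The signs of the skeleton edges give $c_v>0$ by induction on the layer. Setting $c_v=1$ at the other nodes yields $w^\circ\sim w'^\circ$. ∎

### A.2 Proof of Lemma 3.4

Let $w,w'$ have at most $k$ faults each and agree on a $k$-spanning set $S$. Suppose that $v_p(w)\ne0$. Every faulty edge of $w$ has an endpoint outside $p$. Delete one such endpoint for each faulty edge, and delete all faulty nodes of $w$. What remains is a box $A\ni p$ of deficiency at most $k$, all of whose paths have nonzero value under $w$.

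Write $p=\sum_{q\in S\cap A}z_qq$ with integers $z_q$. The values $v_q(w')=v_q(w)$ are nonzero, so every edge in this identity has nonzero weight in both networks. Therefore

$$v_p(w')=\prod_qv_q(w')^{z_q}=\prod_qv_q(w)^{z_q}=v_p(w).$$

If $v_p(w')\ne0$, exchange the roles of $w$ and $w'$. In the remaining case both values are zero. ∎

### A.3 Proof of Lemma 4.1

Fix a box $A$ of deficiency at most $k$, and let $\Lambda$ be the lattice generated by the recorded paths in $A$. For each $l$, some slice has all its fixed coordinates in $A$. An alternating sum of four paths of this slice shows that

$$(u,v)-(u,v')-(u',v)+(u',v')\in\Lambda\qquad(u,u'\in A_{l-1},\ v,v'\in A_l), \tag{3}$$

where an edge stands for its unit vector.

Let $p,p'\in A$ differ only in layer $i$. Take such a slice in which layer $i$ is free. It contains paths $q,q'\in A$ that differ only there and have $q_i=p_i$, $q'_i=p'_i$. The vector $(p-p')-(q-q')$ is a sum of at most two vectors of the form (3). Hence $p-p'\in\Lambda$.

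Any two paths of $A$ are joined by single-node changes within $A$, and $\Lambda$ contains at least one path of $A$. Thus it contains all of them. ∎

### A.4 Proof of Lemma 4.2

Let $d=L-1$ be the number of layers involved. Write $B=B_{k,l}$, $\eta=1/(4d)$ and $\varepsilon=\eta/(8d)$. We first record two facts.

**(i)** *If at most $d$ layers have widths at most $q$, then $O_d(q)$ points meet every box over them that has density at least $\varepsilon$ in each layer.*

There are at most $2^{dq}$ boxes. A given one is missed by $\lceil dq\varepsilon^{-d}\rceil$ independent uniform points with probability at most $e^{-dq}$. A union bound proves the claim.

**(ii)** *For every $h$ and $q=\lceil\eta h\rceil$, there are $C=O_d(1)$ maps $\phi_c:[h]\to[q]$ under which every nonempty set of $a\le\varepsilon h$ points has more than $2da$ images in total.*

Choose the maps uniformly at random, and put $y=2da/q\le1/4$. The probability of failure for size $a$ is at most

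$$\binom ha\binom q{2da}y^{Ca}\le\Big(\frac{2d}{\eta}\,e^{2d+1}\,y^{C-2d-1}\Big)^a\le4^{-a}$$

when $C$ is large in terms of $d$. These bounds sum to less than one.

Now let $A$ be a box of deficiency at most $k$. Put

$$J=\{i:|A_i|\le\varepsilon h_i\},\qquad r=k-\sum_{i\in J}(h_i-1),\qquad \delta=\sum_{i\notin J}(h_i-|A_i|).$$

Then

$$\delta\le r+\sum_{i\in J}(|A_i|-1). \tag{4}$$

We construct a set of size $O_d(B)$ that meets $A$ and depends only on $J$, on which case below occurs, and on at most one further layer index. The union of these $O_d(1)$ sets is the required $X_l$.

*Case 1: $\delta\le2r$.* Here $r\ge0$. If $J$ contains all the layers, the whole product has size at most $B$, and we take it. Otherwise let $h=\max_{i\notin J}h_i$ and $q=\min\{4r+1,h\}$. Restrict each layer outside $J$ to its first $\min\{h_i,q\}$ nodes.

A layer that is actually shortened has $4r+1$ nodes, of which at most $2r$ are missing from $A$. So all these layers still have density at least $\varepsilon$. Take the product of $\prod_{i\in J}[h_i]$ with the set from (i). It meets $A$, and its size is $O_d(B)$ because (1) gives $B\ge\min\{r+1,h\}\prod_{i\in J}h_i$.

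*Case 2: $\delta>2r$.* By (4), $\delta<2\sum_{i\in J}(|A_i|-1)$, so $J\neq\emptyset$. Choose $g\in J$ with $a=|A_g|$ maximal. Then $\delta<2da$. Let $h=\max_{i\in J}h_i$, and let $J'$ consist of $J$ and all layers of width at most $\eta h$. We have

$$\sum_{i\in J'}h_i\le k+d(\varepsilon+\eta)h\le k+h/2 .$$

Thus (1) allows $b_i=\lceil h/2\rceil$ on one widest layer of $J$, $b_i=h_i$ on the rest of $J'$, and $b_i=1$ elsewhere. It follows that $\prod_{i\in J'}h_i\le2B$.

For every $x\in\prod_{i\in J'}[h_i]$ and every map $\phi_c$ from (ii), extend $x$ by setting all other coordinates equal to $\phi_c(x_g)$. This is possible because those layers have width at least $\lceil\eta h\rceil$. We obtain at most $2CB$ points. The set $A_g$ has more than $2da>\delta$ images, so one image belongs to $A_i$ for every $i\notin J'$. Hence one of the points lies in $A$. ∎

### A.5 Proof of Lemma 4.3

Fix a path $s$. For an edge $e=(u,v)$, put $\hat e=s[e]-s[v]$ if $v$ is hidden, and $\hat e=s[e]$ otherwise. Let $P(v)$ be the part of $s[v]$ before $v$ if $v$ is hidden, and put $P(v)=0$ at inputs and outputs. Then $\hat e=P(u)+e-P(v)$. Summing along a path gives

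$$p=\sum_{e\in p}\hat e. \tag{5}$$

Let $A$ have deficiency at most $k$, and let $\Lambda$ be generated by the recorded paths in $A$. One of the $k+1$ disjoint paths of Step 5 lies in $A$, and we take it as $s$. Then $\hat e\in\Lambda$ for every $e\in E^*$ with endpoints in $A$.

Every other edge $e$ with endpoints in $A$ is good. Each missing node meets at most one of its $k+1$ branches, so some branch lies entirely in $A$. By (5), if all but one of the edges $f$ of a recorded path in $A$ satisfy $\hat f\in\Lambda$, then so does the remaining edge. Applying this along the branch, from its seeds back to its first path, gives $\hat e\in\Lambda$.

A final use of (5) shows that every path of $A$ lies in $\Lambda$. ∎

### A.6 Proof of Lemma 4.4

Fix two of the $D$ copies of $e$, and trace their branches by revealing one pairing at a time. A branch has at most $\sum_{i=0}^{t-2}(L-1)^i\le L^{t-2}$ paths, and each path takes $L-1$ steps. So there are at most $L^t$ steps in total, and at most $2L^t$ nodes are seen.

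A step reveals the next edge of a path. Call the step *fresh* if the far endpoint of this edge has not been seen before. The endpoints of $e$ count as seen from the start. We stop at the first step that is not fresh.

Until we stop, the pairing requested at each step is still unrevealed. When a path is being extended, this holds because its current endpoint is new. When a path is started from $f^\varsigma$, the edge $f$ has been discovered only once, and through a different class. At the first level this follows from the choice of $\varsigma$. At later levels it follows from the disjointness of the intervals $I_l^\varsigma$. Finally, the two initial copies are distinct, and $e$ is never rediscovered by a fresh step.

Hence the partner is uniform among the unpaired copies of that class on the other side of the node. That side has $z\ge n/(2t^2)$ admitted edges, with distinct far endpoints. Each has between $b$ and $2b$ copies, where $b=\lfloor x_l\rfloor\ge1$ for the relevant $l$. At most $L^t$ copies have been paired, and $L^t\le z/2$ for large $\rho$. The conditional probability that the step is not fresh is therefore at most

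$$\frac{2L^t\cdot2b}{zb-L^t}\le\frac{16t^2L^t}{n}.$$

If all steps are fresh, the two branches share only the endpoints of $e$. So they share another node with probability at most $\pi=16t^2L^{2t}/n$.

If at most $D-k-1$ pairs of branches share another node, deleting one branch from each such pair shows that $e$ is good. We have $D\le2(k+1)$ and $D-k>(k+1)/t$. By Markov's inequality,

$$\Pr(e\text{ is not good})\le\frac{D^2\pi}{D-k}\le\frac{64(k+1)t^3L^{2t}}{n}\le128\,t^3\rho^{-1/2}\le\frac1t$$

for sufficiently large $\rho$. ∎

### A.7 Proof of Theorem 3.5

**The lower bound $m-H$.** If $|S|<m-H$, some $z\in\mathbb R^m$ is orthogonal to all paths of $S$ but not to all paths. The weights $w_e=1$ and $w'_e=\exp(z_e)$ have no zeros. They agree on $S$ and disagree on some other path.

**The lower bound $W_k$.** Let $S$ be a $k$-robust skeleton, and let $w$ have at most $k$ faults. Then

$$\text{every live edge of }w\text{ lies on a path of }S\text{ with nonzero value.} \tag{6}$$

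Otherwise, doubling the weight of that edge would change a path value without changing any value on $S$.

Fix $e\in E_l$ and a box of deficiency at most $k$ over the layers other than $l-1,l$. Give weight $0$ to the edges at its missing nodes and weight $1$ to all others. By (6), some path of $S$ through $e$ has its other coordinates in this box.

Let $(b_i)$ satisfy (1), let $J=\{i:b_i=h_i\}$, and fix $x\in\prod_{i\in J}[h_i]$. Restricting the layers in $J$ to $x$ shows that at least one path of $S$ contains $e$ and $x$. If there is an index $g$ with $1<b_g<h_g$, then at least $b_g$ paths do. Otherwise we could also delete their nodes in layer $g$, and obtain a box of deficiency at most $k$ that is missed. So $e$ lies on at least $\prod_ib_i$ paths of $S$. Summing over $e\in E_l$ gives $|S|\ge m_lB_{k,l}$.

**Zero weights alone.** Property (6) is still necessary when only vectors with at most $k$ zeros are considered. Below, all unspecified weights equal $1$.

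Suppose that $k<n$ and that an edge $e$ lies on at most $k$ paths of $S$. Choose a hidden endpoint of $e$. On each of these paths, set the other edge at that endpoint to zero. The edge $e$ stays live, contrary to (6). Thus $|S|\ge(k+1)M$.

Suppose instead that all widths equal $n\ge2$, with $k$ as in (2). Fix an initial segment $(p_0,\dots,p_{j+1})$. Set to zero the $j(n-1)$ edges that leave $p_1,\dots,p_j$ and are not on the segment. If at most $r$ paths of $S$ begin with the segment, also set their next edges to zero. Then $(p_0,p_1)$ violates (6). Hence $|S|\ge(r+1)n^{j+2}$. Taking $j=L-1$ and $r=0$ covers $k\ge(L-1)(n-1)$. If all widths equal $1$, then $W_k=m-H=1$.

**Upper bounds in (a).** Lemmas 3.4, 4.1 and 4.2 give

$$N_k\le\sum_lm_l|X_l|=O_L(W_k).$$

By (5), the paths that agree with a fixed $s$ outside two consecutive layers are $0$-spanning. Their number is

$$1+\sum_{l=0}^L(h_l-1)+\sum_{l=1}^L(h_{l-1}-1)(h_l-1)=m-H.$$

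So $N_0=m-H$.

**Upper bound in (b).** If $\rho=n/k$ is bounded in terms of $L$, the claim follows from (a) after enlarging $C_L$. Otherwise, use Section 4.2. By Lemma 4.4, some outcome has at most $m/t$ kept edges that are not good. There are at most $2m/t$ seeds, and at most $2t^3m/n\le m/t$ edges are not kept. Hence $|E^*|\le4m/t$.

Since $H\le m/n\le m/t$ and $m\le LM$, Step 5 records at most $5L(k+1)M/t$ paths. Step 3 records at most

$$Qt\Big(\frac M{t^2}+1\Big)\le\Big(1+\frac{t^2}{M}\Big)\max\Big\{m+\frac{LM}{t},\ \Big(1+\frac1t\Big)(k+1)M\Big\}$$

paths. Using $M\ge n^2$ and $m\le(m-H)/(1-1/n)$, the total is at most

$$\big(1+O_L(1/t)\big)\max\{m-H,\ (k+1)M\}.$$

By Lemmas 4.3 and 3.4, the recorded set is a $k$-robust skeleton. Since $1/t=O_L(1/\log(n/k))$, this proves (b). ∎
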